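\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ch}{ch}

\title{On Non-uniqueness in Phase Retrieval: a Proof without Analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: Novikov and Xu (2026) applied a finite difference operator and its adjoint to a compactly supported function on $\mathbb{R}^d$ or $\mathbb{Z}^d$. They showed that, under two asymmetry conditions, the results form a non-trivial example of non-uniqueness in phase retrieval. Their proof rests on the analyticity of Fourier transforms and on the theorem that a non-zero real analytic function vanishes only on a null set. We prove the full theorem without either fact, by examining a finite sum of translates near one point. The applications to the Pauli problem and to phase retrieval with background information follow.

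\medskip
\noindent\textbf{Keywords}: phase retrieval, finite difference operators, independence of translates, Pauli problem\\
\textbf{AMS subject classification}: 42A38, 39A70

\section{Introduction}

Let $X=\mathbb{R}^d$, $P=\mathbb{R}^d$ (the continuous case), or $X=\mathbb{Z}^d$, $P=\mathbb{R}^d/2\pi\mathbb{Z}^d$ (the discrete case), where $d\ge1$. The Fourier transform of a compactly supported $w\in L^2(X)$ is
\begin{equation}
\hat w(p)=\frac{1}{(2\pi)^d}\int_X e^{ip\cdot x}w(x)\,dx,\qquad p\in P,
\end{equation}
with $dx$ the Lebesgue or the counting measure. Three classical inverse problems concern its modulus.

\medskip
\textbf{Problem 1} (phase retrieval): \textit{Recover $w$ from $|\hat w|$.}

\textbf{Problem 2} (Pauli problem): \textit{Recover $w$ from the pair $|w|$, $|\hat w|$.}

\textbf{Problem 3} (background information): \textit{Recover $w$ from $|\widehat{w+w_0}|$, where $w_0\neq0$ is known, and $w$, $w_0$ are supported in given disjoint convex domains $D$, $D_0$.}
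\medskip

For $\alpha\in\mathbb{R}$ and $z\in X$, the functions
\begin{equation}
w_{\alpha,z}(x)=e^{i\alpha}w(x-z),\qquad \tilde w_{\alpha,z}(x)=e^{i\alpha}\overline{w(z-x)}
\label{assoc}
\end{equation}
are called \emph{associated} to $w$. This relation is symmetric. Associated functions have the same Fourier modulus, and are regarded as trivial ambiguities.

A classical source of further ambiguities is to conjugate one factor of $\hat w$; see \cite{Wa}, \cite{RS}, \cite{Ro}, and, for the discrete case, \cite{BP}, \cite{GKR}. Novikov and Xu \cite{NX2}, continuing \cite{NX1}, take this factor to be the symbol of a finite difference operator. Their main theorem \cite[Theorem 1]{NX2} says that the resulting functions are not associated, provided that neither factor is symmetric. The present work gives a simpler proof of this theorem, which is Theorem 1 in Section 3.

The proof in \cite{NX2} is short, but it cancels common factors in the Fourier domain, and for this it quotes two results:

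(a) the Fourier transform of a compactly supported function is real analytic;

(b) the zero set of a non-zero real analytic function of $d$ variables has measure zero.

\noindent Our observation is that each product to be cancelled is, on $X$, a finite sum of translates of a single compactly supported function. Such a sum is non-zero because, near a suitable point, it has only one term. This removes both (a) and (b), and non-association is proved with no Fourier analysis at all. The only theorem that we import is the injectivity of the Fourier transform. It is used once, to pass from $f\ne0$ to $\hat f\not\equiv0$, and it is needed in \cite{NX2} as well.

The fact about translates, Lemma 1 below, is not new. It is a special case of a theorem of Edgar and Rosenblatt \cite{ER}, on which we do not rely. Our proof of it is the familiar leading term argument; see \cite{Hi} for group rings, and \cite{HRT}, \cite{BS} for related arguments on time-frequency translates. For $X=\mathbb{Z}^d$, the lemma says that Laurent polynomials have no zero divisors, a fact which underlies the factorization approach of \cite{RS}, \cite{Ro}. Our contribution is only to show that this elementary argument gives the whole theorem, in the continuous and discrete cases at once.

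Section 2 fixes the notation, Section 3 contains the statements, and Section 4 contains the proofs.

\section{Preliminaries}

Functions that agree almost everywhere are identified. A point lies outside $\supp h$ if and only if $h=0$ almost everywhere in some neighbourhood of it. In $\mathbb{Z}^d$, each point is a neighbourhood of itself.

Let $a_y$, $y\in X$, be complex numbers such that $T=\{y:a_y\ne0\}$ is finite and non-empty. The corresponding finite difference operator and its adjoint are
\begin{equation}
(L\psi)(x)=\sum_y a_y\psi(x+y),\qquad (L^*\psi)(x)=\sum_y\overline{a_{-y}}\,\psi(x+y).
\label{L}
\end{equation}
The hypothesis on $L$ in \cite{NX2} is expressed through its kernel $\sigma$. With $\delta$ the Dirac or Kronecker delta,
\[
\sigma(x)=(2\pi)^d\sum_y a_y\delta(x+y),\qquad\text{so that}\qquad
\tilde\sigma_{\alpha,z}(x)=(2\pi)^d\sum_y e^{i\alpha}\overline{a_{-y-z}}\,\delta(x+y).
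\]
Hence
\begin{equation}
\sigma=\tilde\sigma_{\alpha,z}\quad\Longleftrightarrow\quad a_y=e^{i\alpha}\overline{a_{-y-z}}\ \text{ for all }y\in X.
\label{coef}
\end{equation}

\section{The main results}

The following statement is Theorem 1 of \cite{NX2}, with the same hypotheses and conclusions.

\medskip
\textbf{Theorem 1}: {\itshape Let $\psi\in L^2(X)$ have compact support, and put $f=L\psi$, $g=L^*\psi$. Assume that
\begin{align}
\sigma&\ne\tilde\sigma_{\alpha,z}\quad\text{for all }\alpha\in\mathbb{R},\ z\in X,\label{H1}\\
\psi&\ne\tilde\psi_{\alpha,z}\quad\text{for all }\alpha\in\mathbb{R},\ z\in X.\label{H2}
\end{align}
Then:

(i) the supports of $f$ and $g$ are compact;

(ii) $|\hat f|^2=|\hat g|^2\not\equiv0$ on $P$;

(iii) $f$ and $g$ are not associated in either of the two senses (\ref{assoc}).}
\medskip

The proof, given in Section 4.1, uses one lemma, which is proved there too.

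\medskip
\textbf{Lemma 1}: {\itshape Let $h\in L^2(X)$ be non-zero and compactly supported. Let $Y\subset X$ be finite and non-empty, and let $b_y\in\mathbb{C}\setminus\{0\}$ for $y\in Y$. Then $\sum_{y\in Y}b_yh(x+y)$ is a non-zero function of $x$.}

\medskip
\textit{Remark 1: The proofs of Lemma 1 and item (iii) use no integrability. They apply to every measurable compactly supported function, even when its Fourier transform is undefined.}
\medskip

For completeness, we also derive the two applications of Theorem 1 found in \cite{NX2}, along the same lines as there. The first is \cite[Theorem 2]{NX2}, on Problem 2.

\medskip
\textbf{Corollary 1}: {\itshape Let $\psi\in L^2(X)$ have compact support and satisfy (\ref{H2}). Assume that $T=-T$, that $|a_y|=|a_{-y}|$ on $T$, and that no $\alpha\in\mathbb{R}$ satisfies $a_y=e^{i\alpha}\overline{a_{-y}}$ for all $y\in T$. Assume also that the sets $\supp\psi-y$, $y\in T$, are pairwise disjoint. Then $f=L\psi$ and $g=L^*\psi$ satisfy (i)--(iii), and $|f|=|g|$ on $X$.}
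\medskip

The second is \cite[Theorem 4]{NX2}, on Problem 3. We write $\ch$ for the convex hull.

\medskip
\textbf{Corollary 2}: {\itshape Under the hypotheses of Theorem 1, let $\supp\psi\subset B$, where $B\subset\mathbb{R}^d$ is open, bounded and convex. Let $y^*\in T\cap(-T)$ satisfy $a_{-y^*}=e^{i\phi}\overline{a_{y^*}}$ with $\phi\in\mathbb{R}$. Put
\[
E=(T\cup(-T))\setminus\{y^*\},\qquad D_0=B+y^*,\qquad D=\ch(B+E)=B+\ch E,
\]
\[
w_0(x)=a_{-y^*}\psi(x-y^*),\qquad w_1=f-w_0,\qquad w_2=e^{i\phi}g-w_0,
\]
and assume that $D\cap D_0=\emptyset$. Then $w_1+w_0$ and $w_2+w_0$ have the same Fourier modulus, are not associated, and
\[
w_0\ne0,\quad w_1\ne w_2,\quad \supp w_0\subset D_0,\quad \supp w_1\cup\supp w_2\subset D,\quad \dist(D,D_0)<\diam D.
\]
Moreover, $\dist(D,D_0)>0$ after shrinking $B$ if necessary, which does not change $w_0$, $w_1$, $w_2$.}

\medskip
\textit{Remark 2: In \cite{NX2}, the inequality $\dist(D,D_0)>0$ is stated for $B$ itself, but the shrinking can be necessary. For instance, let $X=\mathbb{R}$, $B=(-\frac12,\frac12)$, $T=\{-1,0,1\}$, $a_{\pm1}=1$, $a_0=i$, $y^*=1$, $\phi=0$. The hypotheses hold for any $\psi$ supported in $B$ and satisfying (\ref{H2}), while $D=(-\frac32,\frac12)$ and $D_0=(\frac12,\frac32)$.}
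\medskip

The corollaries are derived in Sections 4.2 and 4.3.

\section{Proofs of Theorem 1 and Corollaries 1, 2}

\subsection{Proofs of Lemma 1 and Theorem 1}

\textit{Proof of Lemma 1.} Let $t$ be a longest vector in $Y$, so that $t\cdot y<t\cdot t$ for every other $y\in Y$. Let $s$ minimize $t\cdot s$ on the compact set $\supp h$. For $y\in Y\setminus\{t\}$ we have $t\cdot(s-t+y)<t\cdot s$, so $s-t+y\notin\supp h$. Thus, near $x=s-t$, the sum reduces to the single term $b_th(x+t)$. This term is not the zero function there, since $s\in\supp h$. \hfill$\square$

\medskip
\textit{Proof of Theorem 1.} Item (i) is clear from (\ref{L}).

With $m(p)=\sum_y a_ye^{-ip\cdot y}$, we have $\hat f=m\hat\psi$ and $\hat g=\overline m\hat\psi$, so $|\hat f|=|\hat g|$. By (\ref{H2}), $\psi\ne0$. Hence $f\ne0$ by Lemma 1, and so $\hat f\not\equiv0$. This gives (ii).

For (iii), fix $\alpha\in\mathbb{R}$ and $z\in X$. Substituting (\ref{L}) into (\ref{assoc}), we get
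\begin{align}
f(x)-g_{\alpha,z}(x)&=\sum_y\bigl(a_y-e^{i\alpha}\overline{a_{-y-z}}\bigr)\,\psi(x+y),\label{I1}\\
f(x)-\tilde g_{\alpha,z}(x)&=\sum_y a_y\,\bigl(\psi-\tilde\psi_{\alpha,z}\bigr)(x+y).\label{I2}
\end{align}
In (\ref{I1}), some coefficient is non-zero, by (\ref{coef}) and (\ref{H1}). In (\ref{I2}), the compactly supported function $\psi-\tilde\psi_{\alpha,z}$ is non-zero, by (\ref{H2}). By Lemma 1, neither sum is zero. \hfill$\square$

\subsection{Proof of Corollary 1}

Suppose that $\sigma=\tilde\sigma_{\alpha,z}$. By (\ref{coef}), $T=-T-z=T-z$, and comparing centroids gives $z=0$. Then $a_y=e^{i\alpha}\overline{a_{-y}}$ for all $y$, which is excluded. So (\ref{H1}) holds, and Theorem 1 applies. Since the translates of $\psi$ in (\ref{L}) with $y\in T$ have disjoint supports,
\[
|f(x)|=\sum_{y\in T}|a_y|\,|\psi(x+y)|=\sum_{y\in T}|a_{-y}|\,|\psi(x+y)|=|g(x)|.
\]
This establishes Corollary 1. \hfill$\square$

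\subsection{Proof of Corollary 2}

We have $w_1+w_0=f$ and $w_2+w_0=e^{i\phi}g$. By Theorem 1, these functions have the same Fourier modulus and are not associated; in particular, $w_1\ne w_2$. By (\ref{L}), the non-zero function $w_0$ is one of the terms of both $f$ and $e^{i\phi}g$. All their other terms are multiples of $\psi(x-y)$ with $y\in E$. This gives the inclusions of supports.

The relation $a_{-y^*}=e^{i\phi}\overline{a_{y^*}}$ implies $a_{y^*}=e^{i\phi}\overline{a_{-y^*}}$. So $T=\{\pm y^*\}$ would give $f=e^{i\phi}g$, contrary to (iii). Choose $y\in T\setminus\{\pm y^*\}$. Then $\pm y\in E$, so $B\subset D$. As $D\cap D_0=\emptyset$, it follows that $y^*\ne0$, and therefore $-y^*\in E$. Thus $D$ contains the open sets $B+y$, $B-y$ and $B-y^*$, and
\[
\dist(D,D_0)\le|y-y^*|<\diam D.
\]

Finally, let $B'$ be the open $\varepsilon$-neighbourhood of the compact set $\ch(\supp\psi)$, with $\varepsilon$ so small that its closure $K$ lies in $B$. The hypotheses remain true for $B'$. The compact sets $K+\ch E\subset D$ and $K+y^*\subset D_0$ are disjoint, so the two domains built from $B'$ are at a positive distance. \hfill$\square$

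\begin{thebibliography}{99}
\bibitem{BP} Beinert, R., Plonka, G.: Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. J. Fourier Anal. Appl. \textbf{21}, 1169--1198 (2015)

\bibitem{BS} Bownik, M., Speegle, D.: Linear independence of time-frequency translates in $\mathbb{R}^d$. J. Geom. Anal. \textbf{26}, 1678--1692 (2016)

\bibitem{ER} Edgar, G. A., Rosenblatt, J. M.: Difference equations over locally compact abelian groups. Trans. Amer. Math. Soc. \textbf{253}, 273--289 (1979)

\bibitem{GKR} Grohs, P., Koppensteiner, S., Rathmair, M.: Phase retrieval: uniqueness and stability. SIAM Rev. \textbf{62}, 301--350 (2020)

\bibitem{HRT} Heil, C., Ramanathan, J., Topiwala, P.: Linear independence of time-frequency translates. Proc. Amer. Math. Soc. \textbf{124}, 2787--2795 (1996)

\bibitem{Hi} Higman, G.: The units of group-rings. Proc. London Math. Soc. (2) \textbf{46}, 231--248 (1940)

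\bibitem{NX1} Novikov, R. G., Xu, T.: On non-uniqueness of phase retrieval in multidimensions. J. Fourier Anal. Appl. \textbf{32}, 26 (2026)

\bibitem{NX2} Novikov, R. G., Xu, T.: On phase retrieval for continuous and discrete Fourier transforms. arXiv:2604.25662 (2026)

\bibitem{Ro} Rosenblatt, J.: Phase retrieval. Commun. Math. Phys. \textbf{95}, 317--343 (1984)

\bibitem{RS} Rosenblatt, J., Seymour, P. D.: The structure of homometric sets. SIAM J. Algebraic Discrete Methods \textbf{3}, 343--350 (1982)

\bibitem{Wa} Walther, A.: The question of phase retrieval in optics. Optica Acta \textbf{10}, 41--49 (1963)
\end{thebibliography}
\end{document}
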